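# Decentralized Bayesian Learning over Graphs with Variational Posteriors: Sharp Rates of Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the decentralized learning rule of Lalitha et al. (2019), each agent makes a Bayesian update, projects the result onto a tractable family, and pools it with its neighbors' posteriors. Their convergence theorem assumes a finite parameter set and no projection. We prove a finite-sample theorem with the projection in place. It covers finite sets together with full, block-diagonal and mean-field Gaussian posteriors, for a class of log-concave likelihoods that includes softmax and linear regression. The batch size is fixed, the network is any strongly connected aperiodic graph, and no warm start is needed. The cost of the projection is governed by one eigenvalue $\rho\in(0,1]$. For $\rho\ge1/2$, the sample complexity remains $\epsilon^{-2}$ up to logarithms. For $\rho<1/2$, it is $\epsilon^{-1/\rho}$, and we prove a matching almost sure lower bound under nondegenerate noise. Consequently, with mean-field posteriors, the agents' centralities can change the polynomial order of convergence.

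## 1 Introduction

Devices that cannot share their data can still learn a common model by exchanging posterior distributions. An exact posterior is usually too large to transmit, so Lalitha et al. [1] proposed replacing it in every round by its variational approximation in a family $\mathcal Q$. Their main theorem says that, with probability $1-\delta$, every wrong parameter has posterior mass below $e^{-n(K(\Theta)-\epsilon)}$ once $n$ is of order
$$\frac{\log(N|\Theta|/\delta)}{\epsilon^2(1-\lambda_{\max}(W))}.$$
Here $N$ is the number of agents and $1-\lambda_{\max}(W)$ is the spectral gap. The theorem requires $\Theta$ to be finite and $\mathcal Q$ to contain all distributions. Their classification experiments, however, use mean-field Gaussians.

Analyzing the projected rule raises four difficulties. (i) *Accumulating Error:* each approximation becomes the next prior, so the log-posterior is no longer a sum of independent terms. (ii) *Vanishing Curvature:* far from the optimum, a classification likelihood adds almost no precision. (iii) *Matrix-Weighted Consensus:* means are averaged with random matrix weights that depend on earlier means. (iv) *Discarded Correlations:* a mean-field projection loses the same correlations in every round.

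**Contributions:** (i) We extend the theorem of [1] to the projected rule, in a statement that contains finite parameter sets as a special case (Theorem 1). The model may be misspecified, and the agents need not have a common minimizer. (ii) For a suitable prior variance, the mixing time and $\log(1/\delta)$ enter the sample complexity additively, with no further dependence on $N$. (iii) We show that the slowdown for $\rho<1/2$ occurs almost surely in every instance with nondegenerate noise (Theorem 2). (iv) We remove the slowdown of the posterior mean without enlarging the messages (Corollary 1).

**Related Work:** For exact posteriors, finite-time bounds are known for finite parameter sets [2, 3] and for countable and compact sets [4]. Wu and Uribe [5] prove contraction rates and Bernstein–von Mises theorems in $\mathbb R^d$. Refined error probabilities for finitely many hypotheses appear in [6, 7]. These analyses have no lossy projection. Variational algorithms on graphs are developed in [8, 9], but we know of no convergence rate for them that accounts for the projection error.

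For a single learner with full covariance, the recursion is that of [10]. It is analyzed in [11] with growing batches, and a variant with a warm start is analyzed in [12]. A single mean-field projection of the full posterior retains the $n^{-1/2}$ rate [13], in contrast to Theorem 2.

We borrow several ideas. The condition on Hessians is generalized self-concordance [14]. Using the risk as a Lyapunov function and telescoping the trace of the inverse precision are devices from the analysis of stochastic Newton methods [15, 16]. The threshold $1/2$ is classical for stochastic approximation with steps $c/n$ [17]. Our lower bound follows the principle that future noise prevents exceptional limits [18].

**Notation:** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $|x|_A^2=x^\top Ax$. The symbol $\preceq$ denotes the semidefinite order, and $\mathsf N(m,\Sigma)$ a Gaussian distribution.

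## 2 Problem Formulation

**The Model:** Let $\mathcal A$ be a finite set of candidate models, where model $a$ has $d_a\ge0$ real weights. The parameter space is
$$\Theta=\{(a,w):a\in\mathcal A,\ w\in\mathbb R^{d_a}\},\qquad d=\max_a d_a .$$
When $d=0$, this is an arbitrary finite set. When $|\mathcal A|=1$, it is $\mathbb R^d$.

In round $n$, agent $i\in[N]$ receives a batch $(\mathbf X_i^{(n)},\mathbf Y_i^{(n)})$ of fixed size, possibly one. All batches are independent, and those of a given agent are identically distributed. The agent's likelihood $\ell_i$ defines the loss
$$f_{i,n}(\theta)=-\log\ell_i(\mathbf Y_i^{(n)}\mid\theta,\mathbf X_i^{(n)}),$$
which we assume to be integrable.

**Definition 1.** For each model, fix a partition of its coordinates into blocks. Let $\mathcal B(A)$ be the matrix $A$ with its off-block entries set to zero. The family $\mathcal Q$ consists of the distributions that draw $a$ from an arbitrary probability vector and then draw $w$ from a Gaussian, depending on $a$, with block-diagonal covariance.

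A single block gives full covariances, and singleton blocks give the mean-field family. When $d=0$, $\mathcal Q$ contains all distributions on $\Theta$.

**The Communication Network:** Agent $i$ gives weight $W_{ij}$ to agent $j$, where $W$ is a stochastic matrix with stationary distribution $v$. Write $v_{\min}=\min_jv_j$. The mixing time and the network risk are
$$\tau=\min\Big\{k\ge1:\max_i\sum_j|(W^k)_{ij}-v_j|\le\tfrac12\Big\},\qquad R(\theta)=\sum_jv_j\,\mathbb Ef_{j,1}(\theta).$$

### 2.1 Decentralized Learning Rule

We study the rule of [1] in its variational form. The agents start from a shared prior $q_i^{(0)}=q^{(0)}\in\mathcal Q$. In round $n$, each agent $i$ draws its batch and takes two steps.

1. **Local Update and Projection:**
$$b_i^{(n)}=\operatorname*{argmin}_{\pi\in\mathcal Q}\ D_{\rm KL}(\pi\,\|\,q_i^{(n-1)})+\mathbb E_\pi f_{i,n}.\tag{1}$$
2. **Communication and Consensus:**
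$$q_i^{(n)}\propto\prod_j\big(b_j^{(n)}\big)^{W_{ij}}.\tag{2}$$

Let $p_{i,n}(a)$ be the mass that $b_i^{(n)}$ gives to model $a$, and let $m^a_{i,n}$ and $S^a_{i,n}$ be the mean and precision of its Gaussian. Tildes denote the same quantities for $q_i^{(n)}$. Within each model, (2) reads
$$\tilde S_{i,n}=\sum_jW_{ij}S_{j,n},\qquad \tilde S_{i,n}\tilde m_{i,n}=\sum_jW_{ij}S_{j,n}m_{j,n}.\tag{3}$$

## 3 Analytic Results: Rate of Convergence

Fix constants $L\ge1$, $C_\ell>0$ and $s>0$.

**Assumption 1.** $W$ is irreducible and aperiodic.

**Assumption 2.** Each $R(a,\cdot)$ has a minimizer $w_a^*$, and $J_a:=\nabla^2R(a,w_a^*)\succeq I/L$.

**Assumption 3.** Almost surely, each $f=f_{i,n}(a,\cdot)$ is twice continuously differentiable, with
$$0\preceq\nabla^2f(w)\preceq LI,\qquad \nabla^2f(w')\preceq e^{L|w-w'|}\nabla^2f(w)\quad\text{for all }w,w'.$$
Each model is of one of two types:

- *Lipschitz:* all its losses satisfy $|\nabla f|\le L$ everywhere.
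- *Quadratic:* all its losses are quadratic and satisfy $|\nabla f(w_a^*)|\le L$.

Finally, $|f_{i,n}(a,w_a^*)-f_{i,n}(a',w_{a'}^*)|\le C_\ell$ for all $a,a'$.

**Assumption 4.** The prior is uniform on $\mathcal A$. Its means and precisions satisfy $|m_0^a-w_a^*|\le L$ and $sI\preceq S_0^a\preceq LsI$.

Assumption 2 concerns only the network as a whole, so every local Hessian may be singular. The conditions on $f$ hold for logistic and softmax regression with bounded features, and for least squares with bounded data. Any choice of Gaussian prior components satisfies Assumption 4 for some $L$ and $s$.

Define
$$K_a=R(a,w_a^*)-\min_\Theta R,\qquad D_a=\mathcal B(J_a),\qquad \rho=\min_{a:\,d_a\ge1}\lambda_{\min}\big(D_a^{-1/2}J_aD_a^{-1/2}\big).$$
Then $0<\rho\le1$, and $\rho=1$ for full covariances. For $t\ge1$ put $\nu(t)=t^{-1/2}\sqrt{\log\log(e^et)}$, and define $\omega$ and $h$ as follows.

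| | $\omega(t)$ | $h(\epsilon)$ |
|---|---|---|
| $\rho>1/2$ | $\nu(t)$ | $\epsilon^{-2}\log\log(e^e/\epsilon)$ |
| $\rho=1/2$ | $\nu(t)\log(et)$ | $\epsilon^{-2}\log^3(e/\epsilon)$ |
| $\rho<1/2$ | $t^{-\rho}$ | $\epsilon^{-1/\rho}$ |

When $d=0$, set $\omega=h=0$.

**Theorem 1.** *Let Assumptions 1–4 hold and let $\delta,\epsilon\in(0,1)$. Put $\kappa=\log(4|\mathcal A|/\delta)$ and $\Lambda=\max\{1,(\tau+\kappa)/s\}$. There is a constant $C=C(L,d,\rho,\Lambda,v_{\min})$ such that, with probability at least $1-\delta$, the following hold for all agents $i$ and models $a$.*

*(a) For all $n\ge1$,*
$$|m^a_{i,n}-w_a^*|+\Big\|\frac{S^a_{i,n}}{n+s}-D_a\Big\|\le C\,\omega(1+n/s).$$

*(b) For all $r\ge0$,*
$$b_i^{(n)}\big(\{(a,w):|w-w_a^*|_{D_a}\ge r\}\big)\le\exp\Big(-n\Big[K_a+(1-\epsilon)\frac{r^2}2-\epsilon\Big]\Big)\tag{4}$$
*whenever*
$$n\ge\frac{4C_\ell^2|v|^2\kappa}{\epsilon^2}+\frac{16C_\ell\tau}{\epsilon}+Cs\,h(\epsilon).\tag{5}$$

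*There is also a constant $C_0=C_0(L,d)\ge1$ such that, if $s\ge C_0(\tau+\kappa)$, then $C$ depends only on $L,d,\rho$. Finally, for every $s>0$, the densities satisfy almost surely*
$$-\frac1n\log b_i^{(n)}(a,w)\to K_a+\frac12|w-w_a^*|_{D_a}^2.\tag{6}$$

The next theorem shows that the slow regime belongs to the learning rule and not to our analysis.

**Theorem 2.** *Let Assumptions 1–4 hold with $|\mathcal A|=1$ and $\rho<1/2$. Suppose that $\sum_jv_j\nabla f_{j,1}(w^*)$ has nonsingular covariance. Then, almost surely, for every agent $i$,*
$$0<\liminf_n n^\rho|m_{i,n}-w^*|\le\limsup_n n^\rho|m_{i,n}-w^*|<\infty .$$
*Moreover, there are random $c,r>0$ such that (4) fails at $n=\lfloor c\epsilon^{-1/\rho}\rfloor$ for all sufficiently small $\epsilon$.*

**Corollary 1.** *Let Assumptions 1–4 hold with $|\mathcal A|=1$, and let $\mu\in(0,1]$. Suppose that after each step (1), every agent keeps the new mean but multiplies the increment of its precision by $\mu$. Then Theorem 1(a) holds with $\mu D$ and $\rho/\mu$ in place of $D$ and $\rho$, with constants that also depend on $\mu$. In particular, $\mu<2\rho$ gives the almost sure rate $O(\sqrt{\log\log n/n})$.*

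The proofs are in the supplementary material.

**Remark 1 (Finite parameter sets).** For $d=0$ and $r=0$, inequality (4) gives the conclusion of [1, Theorem 1], since $K(\Theta)=\min\{K_a:K_a>0\}$. The $\epsilon^{-2}$ term in (5) contains neither the spectral gap nor $\log N$. It also gains the factor $|v|^2$, which equals $1/N$ for doubly stochastic $W$. (The bound printed in [1] is linear in $C_\ell$, but its use of McDiarmid's inequality requires $C_\ell^2$.) This special case is elementary, and the additive role of the network is known from [3]. The new content is the case $d\ge1$.

**Remark 2 (Cost of the projection).** Wrong models are still rejected at the full rate $K_a$, but the projection changes how soon the exponent is attained. For $d\ge1$ and $s=C_0(\tau+\kappa)$, the sample complexity is $O((\tau+\kappa)h(\epsilon))$.

The number $1/\rho$ is the largest factor by which $D^{-1}$ understates a variance given by $J^{-1}$. Once this factor exceeds two, Theorem 2 shows that the error of the mean is of larger order than the posterior's width $n^{-1/2}$. Credible ellipsoids of any fixed level then eventually exclude $w^*$ forever.

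## 4 Examples

### 4.1 Decentralized Bayesian Linear Regression

Theorem 1 applies to linear regression with bounded features and bounded noise. The rate also transfers to the Gaussian noise of [1, Example 1], with bounded features.

Given the features, the precisions are deterministic and $m_{i,n}-w^*=c_0+\sum_lc_l\varepsilon_l$ is affine in the standardized noise variables $\varepsilon_l$. Its second moment is therefore unchanged if these variables are replaced by random signs.

For signs, Theorem 1 gives, for almost every feature sequence, a constant $C$ such that $|m_{i,n}-w^*|\le C\omega(n)$ for all $n$ with conditional probability at least $0.99$. By symmetry, $|c_0|\le C\omega(n)$, and $X=\sum_lc_l\varepsilon_l$ satisfies $|X|\le C\omega(n)$ with probability at least $0.98$. Since $\mathbb E|X|^4\le3(\mathbb E|X|^2)^2$, the Paley–Zygmund inequality gives $\mathbb E|X|^2\le2C^2\omega(n)^2$. Hence the conditional mean squared error under Gaussian noise is $O(\omega(n)^2)$.

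### 4.2 Design of the Social Interaction Matrix

Consider well-specified logistic regression in $\mathbb R^2$ with $w^*=0$, batch size one and mean-field posteriors. Agents of total centrality $p\in(0,1)$ observe the input $(1,1)$, and the others observe $(1,-1)$. Then
$$J=\frac14\begin{pmatrix}1&2p-1\\2p-1&1\end{pmatrix},\qquad\rho=2\min\{p,1-p\}.$$
For $1/4<p<3/4$, the error is $O(\sqrt{\log\log n/n})$. For $p<1/4$, it is almost surely of exact order $n^{-2p}$.

For instance, take the nine-agent star of [1] in which the hub weights all agents equally and each leaf gives weight $0.1$ to the hub. If only the hub observes $(1,1)$, then $p=9/89$ and the error is of order $n^{-18/89}$. Full covariances on the same network achieve $O(\sqrt{\log\log n/n})$.

## 5 Conclusion

We extended the guarantee of [1] to the rule with its projection step, and determined exactly when repeated projection slows learning polynomially. The constants are not optimized and can grow very quickly with $L$, $d$ and $\Lambda$. The analysis requires a shared prior, exact solution of (1), and log-concavity. It covers training the last layer of a network. Training hidden layers remains open.

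## Supplementary Material

### A.1 Preliminaries

Until the proof of Theorem 1(b), fix a model with $d_a\ge1$ and drop the index $a$. Normalize so that $w^*=0$ and $R(0)=0$. Put $u_n=n+s$ and $t_n=u_n/s$. Let $\mathcal F_n$ be generated by the first $n$ rounds.

Positive constants $C,c$, and those implicit in $O(\cdot)$, may change from line to line and have the dependence allowed in Theorem 1. We repeatedly use $1,\tau,\kappa\le\Lambda s$. In particular, $u_n\le Cu_{n-1}$.

The map $\mathcal B$ preserves $\preceq$ and does not increase the operator norm. If $\Sigma\succ0$ is block-diagonal and $0\preceq A\preceq LI$, then
$$\|\Sigma^{1/2}A\Sigma^{1/2}\|^2\le\|A\Sigma\|^2\le L\operatorname{tr}(\Sigma A\Sigma)=L\operatorname{tr}(\Sigma\mathcal B(A)\Sigma).\tag{7}$$
The first inequality holds because the symmetric matrix on the left is similar to $A\Sigma$. The second follows from $A^2\preceq LA$.

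By Assumption 3, all Hessians are $L^2$-Lipschitz, $|\nabla f(w)|\le L(1+|w|)$, and $\nabla^2R(w)\succeq e^{-L|w|}I/L$. Hence $R(w)\ge c\min\{|w|,|w|^2\}$. In the quadratic case, $R(w)\ge c|w|^2$.

Let $X_k$ be martingale differences with predictable bounds $|X_k|\le c_k$, and let $\lambda,y>0$. Hoeffding's lemma and Ville's inequality give, with probability at least $1-e^{-y}$,
$$\sum_{k\le n}X_k\le\frac\lambda2\sum_{k\le n}c_k^2+\frac y\lambda\quad\text{for all }n.\tag{8}$$

We say *with high probability* (w.h.p.) for probability at least $1-\delta/(10|\mathcal A|)$. The choice $y=\kappa+1$ achieves this in (8). For vector or matrix martingale differences bounded by $C$, w.h.p.
$$\Big\|\sum_{k\le n}X_k\Big\|\le Cu_n\nu(t_n)\quad\text{for all }n.\tag{9}$$
To see this, apply (8) to each entry and sign, and for each integer $l\ge0$, with $y=\kappa+C+2\log(l+1)$ and $\lambda=(y/(2^ls))^{1/2}$. Use the $l$-th bound when $2^l\le t_n<2^{l+1}$.

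We will use five high-probability events per model. Their total failure probability is at most $\delta/2$.

### A.2 Projection Step on Gaussian Distributions

**Lemma 1.** *The minimizer in (1) is unique. Let $\varphi=\mathsf N(m_{i,n},S_{i,n}^{-1})$ be its component in a given model, and put*
$$g_{i,n}=\mathbb E_\varphi\nabla f_{i,n},\qquad A_{i,n}=\mathbb E_\varphi\nabla^2f_{i,n},\qquad H_{i,n}=\mathcal B(A_{i,n}).$$
*Then*
$$S_{i,n}=\tilde S_{i,n-1}+H_{i,n},\qquad\tilde S_{i,n-1}(m_{i,n}-\tilde m_{i,n-1})=-g_{i,n}.\tag{10}$$
*Moreover, $b_i^{(n)}\propto q_i^{(n-1)}e^{-\hat f_{i,n}}$ on all of $\Theta$, where in each model, omitting indices,*
$$\hat f(w)=\mathbb E_\varphi f+g^\top(w-m)+\tfrac12|w-m|_H^2-\tfrac12\operatorname{tr}(HS^{-1}).$$

*Proof.* The objective equals $\sum_ap(a)[\log(p(a)/\tilde p(a))+F_a]$, where $F_a=D_{\rm KL}(\varphi_a\|\tilde\varphi_a)+\mathbb E_{\varphi_a}f$. Thus each $F_a$ is minimized separately, and $p(a)\propto\tilde p(a)e^{-F_a}$.

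With $T=S^{-1/2}$ and $z$ standard normal, $F_a$ equals, up to a constant,
$$\mathbb Ef(m+Tz)+\tfrac12|m-\tilde m|_{\tilde S}^2+\tfrac12\operatorname{tr}(T\tilde ST)-\log\det T.$$
This function of $(m,T)$ is strictly convex with compact sublevel sets, so it has a unique minimizer. The derivatives of $\mathbb E_\varphi f$ in the mean and covariance are $g$ and $A/2$. Stationarity over block-diagonal covariances gives (10), as in [10] for a single block.

By (10), $\log(\varphi/\tilde\varphi)-D_{\rm KL}(\varphi\|\tilde\varphi)$ is a quadratic with gradient $-g$ at $m$ and Hessian $-H$. It has mean zero under $\varphi$, so it equals $\mathbb E_\varphi f-\hat f$. Combining this with the formula for $p(a)$ proves the last claim. ∎

### A.3 Agreement Across the Network

Define the network averages
$$S_n=\sum_jv_jS_{j,n},\quad\Sigma_n=S_n^{-1},\quad m_n=\Sigma_n\sum_jv_jS_{j,n}m_{j,n},\quad H_n=\sum_jv_jH_{j,n},\quad f_n=\sum_jv_jf_{j,n}.$$
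Since $v^\top W=v^\top$, step (3) preserves $S_n$ and $m_n$. Thus $S_n=S_{n-1}+H_n$ and $sI\preceq S_n\preceq Lu_nI$.

Put $\eta_n=\operatorname{tr}(\Sigma_{n-1}H_n\Sigma_{n-1})$. Let $G_n=1$ in the Lipschitz case, and $G_n=1+\max_{k<n}|m_k|$ in the quadratic case.

**Lemma 2.** *Almost surely, $\sum_n\eta_n\le C/s$, and for all $i,n$,*
$$\|S_{i,n}-S_n\|\le4L\tau,\qquad|S_{n-1}(m_n-m_{n-1})|\le CG_n,\qquad|S_{n-1}(m_{i,n}-m_{n-1})|\le C\tau G_n.$$

*Proof.* Submultiplicativity of the row-sum norm gives
$$\max_i\sum_j|(W^k)_{ij}-v_j|\le2\cdot2^{-\lfloor k/\tau\rfloor},\tag{11}$$
and these bounds sum over $k\ge0$ to $4\tau$. We have
$$S_{i,n}-S_n=\sum_{k\le n}\sum_j\big((W^{n-k})_{ij}-v_j\big)H_{j,k}.$$
This gives the bound $4L\tau$, which then also holds for $\tilde S_{i,n}$. All precisions are at least $sI$. Hence any two local or averaged precisions $S,S'$ from rounds $n-1$ and $n$ satisfy
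$$\|S(S')^{-1}\|\le1+9L\tau/s\le C.\tag{12}$$

The matrix $X=\Sigma_{n-1}^{1/2}H_n\Sigma_{n-1}^{1/2}$ has norm at most $L\Lambda$, so $I-(I+X)^{-1}\succeq cX$. Therefore $\eta_n\le C\operatorname{tr}(\Sigma_{n-1}-\Sigma_n)$. Summing gives $\sum_n\eta_n\le C/s$.

For the means, define
$$\Delta_{i,n}=m_{i,n}-m_{n-1},\qquad z_{i,n}=\tilde S_{i,n}(\tilde m_{i,n}-m_n),\qquad y_{i,n}=H_{i,n}\Delta_{i,n}-g_{i,n},$$
and $y_n=\sum_jv_jy_{j,n}$. Note that $z_{i,0}=0$ and $\sum_iv_iz_{i,n}=0$. Equation (10) gives
$$\tilde S_{i,n-1}\Delta_{i,n}=z_{i,n-1}-g_{i,n},\qquad S_{i,n}\Delta_{i,n}=z_{i,n-1}+y_{i,n},\qquad S_n(m_n-m_{n-1})=y_n.\tag{13}$$
By (3),
$$z_{i,n}=\sum_jW_{ij}\big(z_{j,n-1}+y_{j,n}-S_{j,n}\Sigma_ny_n\big).$$
The terms $y_{j,n}-S_{j,n}\Sigma_ny_n$ have $v$-average zero. Unrolling and using (11) and (12), we obtain
$$|z_{i,n}|\le CU_n,\qquad U_n:=\sum_{k\le n}2^{-(n-k)/\tau}\max_j|y_{j,k}|.$$

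In the Lipschitz case, (12) and (13) now give
$$|S_{n-1}\Delta_{i,n}|\le C(U_{n-1}+G_n).\tag{14}$$
In the quadratic case, $g_{i,n}=\nabla f_{i,n}(m_{n-1})+A_{i,n}\Delta_{i,n}$, so
$$(\tilde S_{i,n-1}+A_{i,n})\Delta_{i,n}=z_{i,n-1}-\nabla f_{i,n}(m_{n-1}).$$
The matrix on the left is at least $sI$ and lies within $5L\tau$ of $S_{n-1}$. So (14) holds in this case too.

Let $\alpha_n=\max_j\operatorname{tr}(\Sigma_{n-1}H_{j,n}\Sigma_{n-1})^{1/2}$. Then $\alpha_n\le\sqrt{dL}/s$ and $\alpha_n^2\le\eta_n/v_{\min}$. By (7), both $\|H_{i,n}\Sigma_{n-1}\|$ and $\|A_{i,n}\Sigma_{n-1}\|$ are at most $\sqrt L\alpha_n$. In both cases, (14) therefore yields
$$|y_{i,n}|\le C_1\alpha_nU_{n-1}+CG_n,\qquad U_n\le\Big(1-\frac1{2\tau}+C_1\alpha_n\Big)U_{n-1}+CG_n,$$
with $C_1=C_1(L,d,\Lambda)$.

Call round $n$ *bad* if $C_1\alpha_n>1/(4\tau)$. The coefficient of $U_{n-1}$ is at most $(1-\frac1{4\tau})e^{2C_1\alpha_n}$ in a bad round, and at most $1-\frac1{4\tau}$ otherwise. Moreover,
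$$\sum_{n\text{ bad}}\alpha_n\le4C_1\tau\sum_n\alpha_n^2\le\frac{C\tau}{s\,v_{\min}}\le C.$$
Since $G_n$ is nondecreasing, it follows that $U_n\le C\tau G_n$. As $\tau\alpha_n\le C$, we also get $|y_{i,n}|\le CG_n$. Equations (12)–(14) complete the proof. ∎

The bound on bad rounds is the only place where $v_{\min}$ enters. Set $C_0=\max\{1,4\sqrt{dL}\,C_1(L,d,1)\}$. If $s\ge C_0(\tau+\kappa)$, then $\Lambda=1$ and no round is bad. This justifies the statement about constants in Theorem 1.

### A.4 Stability

Equation (13) can be rewritten as
$$m_n=m_{n-1}-\Sigma_{n-1}\big(\nabla R(m_{n-1})+\xi_n+r_n\big),\tag{15}$$
where $\xi_n=\nabla f_n(m_{n-1})-\nabla R(m_{n-1})$ is a martingale difference with $|\xi_n|\le CG_n$, and
$$r_n=\sum_jv_j\big[g_{j,n}-\nabla f_{j,n}(m_{n-1})-H_{j,n}(m_{j,n}-m_n)\big].$$
The next lemma charges both the projection error and the disagreement to the summable sequence $\eta_n$.

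**Lemma 3.** *We have $\nabla^2f_{j,n}(m_{n-1})\preceq CA_{j,n}$ and $|r_n|_{\Sigma_{n-1}}^2\le C\tau G_n^2\eta_n$.*

*Proof.* Write $\Sigma=\Sigma_{n-1}$ and $A^0=\nabla^2f_{j,n}(m_{n-1})$. Expectations in this proof are over $w\sim\mathsf N(m_{j,n},S_{j,n}^{-1})$.

Put $\Gamma=e^{L|w-m_{n-1}|}$ in the Lipschitz case and $\Gamma=1$ in the quadratic case. Lemma 2 and $S_{j,n}\succeq sI$ give $\mathbb E\Gamma\le C$. By Jensen's inequality, $A_{j,n}\succeq\mathbb E[\Gamma^{-1}]A^0\succeq cA^0$.

Next, $\nabla f_{j,n}(w)-\nabla f_{j,n}(m_{n-1})=\bar A\,(w-m_{n-1})$, where the averaged Hessian $\bar A$ satisfies $0\preceq\bar A\preceq LI$ and $\bar A\preceq\Gamma A^0$. Lemma 2 and (12) give
$$\mathbb E|w-m_{n-1}|_{S_{n-1}}^2+|m_{j,n}-m_n|_{S_{n-1}}^2\le C(1+\tau^2G_n^2/s)\le C\tau G_n^2.$$
By Cauchy–Schwarz and (7),
$$|g_{j,n}-\nabla f_{j,n}(m_{n-1})|_\Sigma^2\le\mathbb E\|\Sigma^{1/2}\bar A\Sigma^{1/2}\|^2\;\mathbb E|w-m_{n-1}|_{S_{n-1}}^2\le C\tau G_n^2\operatorname{tr}(\Sigma H_{j,n}\Sigma).$$
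By (7), the same bound holds for $|H_{j,n}(m_{j,n}-m_n)|_\Sigma^2$. Average over $j$, using convexity of the squared norm. ∎

Define
$$P_n=|\nabla R(m_{n-1})|_{\Sigma_{n-1}}^2,\qquad X_n=-\nabla R(m_{n-1})^\top\Sigma_{n-1}\xi_n,\qquad\hat\eta_n=\operatorname{tr}\big(\Sigma_{n-1}\nabla^2R(m_{n-1})\Sigma_{n-1}\big).$$
On the segment from $m_{n-1}$ to $m_n$ we have $\nabla^2R\preceq C\nabla^2R(m_{n-1})$, because either the segment has length at most $C$ or the Hessian is constant. By Lemma 2, the second-order Taylor remainder is thus at most $CG_n^2\hat\eta_n$. With (15) and Lemma 3, this gives
$$R(m_n)-R(m_{n-1})\le-\tfrac12P_n+X_n+CG_n^2(\tau\eta_n+\hat\eta_n),\qquad X_n^2\le CG_n^2\|\Sigma_{n-1}\|P_n.\tag{16}$$

**Lemma 4.** *On the intersection of three high-probability events, for all $n$,*
$$|m_n|\le C,\qquad S_n\succeq cu_nI,\tag{17}$$
$$\Big\|\sum_{k\le n}\big(\nabla^2f_k(m_{k-1})-\nabla^2R(m_{k-1})\big)\Big\|\le Cu_n\nu(t_n).\tag{18}$$

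*Proof.* Let $\eta_n'=\operatorname{tr}(\Sigma_{n-1}\nabla^2f_n(m_{n-1})\Sigma_{n-1})$. It has conditional mean $\hat\eta_n$ and lies in $[0,\bar\eta]$, where $\bar\eta=dL/s^2$. Lemma 3 gives $\eta_n'\le C\eta_n$.

Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\big(\sum_{k\le n}(\hat\eta_k/2-\eta_k')/\bar\eta\big)$ is a supermartingale. By Ville's inequality, w.h.p.
$$\sum_n\hat\eta_n\le2\sum_n\eta_n'+2\bar\eta(\kappa+1)\le C/s.$$
On this event, $\sum_n(\tau\eta_n+\hat\eta_n)\le C$.

Let $V_n=1+\max_{k\le n}R(m_k)$, so that $G_n^2\le CV_{n-1}$. We use the potential $\Phi_n=\log V_n+(1+R(m_n))/V_n$, familiar from pathwise proofs of Doob's inequalities. It satisfies
$$\Phi_n-\Phi_{n-1}\le\frac{R(m_n)-R(m_{n-1})}{V_{n-1}}.$$
This is an equality if $V_n=V_{n-1}$, and otherwise follows from $\log x\le x-1$.

By (16), $(X_n/V_{n-1})^2\le CP_n/(sV_{n-1})$. Applying (8) with $\lambda=cs$ gives, w.h.p. and for all $n$,
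$$\sum_{k\le n}\frac{X_k-P_k/2}{V_{k-1}}\le C.$$
Divide (16) by $V_{n-1}$ and sum. We obtain $\Phi_n\le C$, and hence $|m_n|\le C$.

The third event is (18), which is an instance of (9). Since $\nabla^2R(m_k)\succeq cI$, Lemma 3 and (18) give $S_n\succeq(cn-Cu_n\nu(t_n))I$. This proves (17) when $t_n$ exceeds a constant. For the remaining $n$, use $S_n\succeq sI$. ∎

Let $\iota_n$ be the indicator that (17) holds at all times before $n$. It is predictable, and equals one on the event of Lemma 4.

### A.5 Proof of Theorem 1

We work on the event of Lemma 4, where $G_n\le C$.

**Step 1: A preliminary rate.** We have $\eta_n+\hat\eta_n\le C/u_n^2$. Strong convexity of $R$ on bounded sets gives $P_n\ge cR(m_{n-1})/u_{n-1}$. Hence, for a small constant $\gamma\in(0,1/4]$,
$$(t_n^{2\gamma}-t_{n-1}^{2\gamma})R(m_{n-1})\le2\gamma\,t_n^{2\gamma}R(m_{n-1})/u_{n-1}\le t_n^{2\gamma}P_n/4.$$
Multiplying (16) by $t_n^{2\gamma}$ and summing yields
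$$t_n^{2\gamma}R(m_n)\le R(m_0)+\sum_{k\le n}t_k^{2\gamma}(X_k-P_k/4)+C\tau\sum_{k\ge1}t_k^{1/2}u_k^{-2}.$$
The last term is at most $C\tau/s\le C$. Also $(\iota_kt_k^{2\gamma}X_k)^2\le Ct_k^{2\gamma}P_k/s$. So (8) with $\lambda=cs$ bounds the middle sum by $C$ on a fourth high-probability event. Thus $|m_n|\le Ct_n^{-\gamma}$.

**Step 2: The precision.** Lemma 2, (12) and (17) give
$$|m_{j,n}-m_{n-1}|+|m_n-m_{n-1}|+\|S_{j,n}^{-1}\|\le C/t_n.\tag{19}$$
Since Hessians are Lipschitz, it follows that
$$\|A_{j,n}-\nabla^2f_{j,n}(m_{n-1})\|\le Ct_n^{-1/2},\qquad|r_n|\le C/t_n.$$
For the second bound, expand $\nabla f_{j,n}$ around $m_{j,n}$ and note that the linear term has Gaussian mean zero. Combining the first bound with (18) gives
$$\Big\|S_n-S_0-\sum_{k\le n}\mathcal B\big(\nabla^2R(m_{k-1})\big)\Big\|\le Cu_n\nu(t_n),\tag{20}$$
and therefore
$$\|S_n/u_n-D\|\le C\nu(t_n)+\frac C{u_n}\sum_{k<n}|m_k|.\tag{21}$$
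By Step 1 and (17), $\|u_n\Sigma_{n-1}-D^{-1}\|\le Ct_n^{-\gamma}$.

**Step 3: Proof of (a).** Put
$$B=D^{-1/2}JD^{-1/2},\qquad\zeta_n=\iota_nu_nD^{1/2}\Sigma_{n-1}\xi_n,\qquad\mathcal M_n=\sum_{k\le n}\zeta_k.$$
The $\zeta_n$ are bounded martingale differences. By (9), $|\mathcal M_n|\le Cu_n\nu(t_n)$ on a fifth high-probability event.

Since $\nabla R(w)=Jw+O(|w|^2)$, equation (15) becomes
$$D^{1/2}m_n=\Big(I-\frac B{u_n}\Big)D^{1/2}m_{n-1}-\frac{\zeta_n}{u_n}+O\Big(\frac{t_n^{-\gamma}|m_{n-1}|+t_n^{-1}}{u_n}\Big).$$
The substitution $x_n=D^{1/2}m_n+\mathcal M_n/u_n$ removes the noise term:
$$x_n=\Big(I-\frac B{u_n}\Big)x_{n-1}+O\Big(\frac{t_n^{-\gamma}|x_{n-1}|+\nu(t_n)}{u_n}\Big).\tag{22}$$

The inequality $|1-x|\le1-x+x^2/2$ for $x\ge0$ gives $\|I-B/u_n\|\le1-\rho/u_n+C/u_n^2$. Also $\sum_n(u_n^{-2}+t_n^{-\gamma}/u_n)\le C$. Iterating (22), we find
$$|x_n|\le Ct_n^{-\rho}\Big(1+\sum_{k\le n}\frac{t_k^\rho\nu(t_k)}{u_k}\Big)\le Ct_n^{-\rho}\Big(1+\int_1^{t_n}t^{\rho-1}\nu(t)\,dt\Big)\le C\omega(t_n).$$
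As $\nu\le C\omega$, we get $|m_n|\le C\omega(t_n)$. Finally, $\sum_{k\le n}\omega(t_k)\le Cu_n\omega(t_n)$. Part (a) now follows from (19), (21) and Lemma 2.

**Step 4: Proof of (b) and (6).** Restore the model index. Write $\theta_a=(a,w_a^*)$ and choose $a^*$ with $K_{a^*}=0$. Lemma 1 and (2) give
$$\log b_i^{(n)}(\theta)=\log q^{(0)}(\theta)-\sum_{k\le n}\sum_j(W^{n-k})_{ij}\hat f_{j,k}(\theta)+c_{i,n},$$
where $c_{i,n}$ does not depend on $\theta$.

By (a) and (19), $|\hat f_{j,k}(\theta_a)-f_{j,k}(\theta_a)|\le C\omega(t_k)$. The logarithm of the ratio of the current and prior Gaussian densities at $w_a^*$ has absolute value at most
$$C\big(\log(et_n)+u_n\omega(t_n)^2+s\big)\le Cu_n\omega(t_n).$$
Both quantities vanish when $d_a=0$. Evaluating at $\theta_a$ and $\theta_{a^*}$ and using (11), we obtain
$$\Big|\log\frac{p_{i,n}(a^*)}{p_{i,n}(a)}-\sum_{k\le n}\sum_jv_j\big(f_{j,k}(\theta_a)-f_{j,k}(\theta_{a^*})\big)\Big|\le4C_\ell\tau+Cu_n\omega(t_n).\tag{23}$$

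The inner sums are independent over $k$, have mean $K_a$, and are sub-Gaussian with variance proxy $C_\ell^2|v|^2$. By Ville's inequality, with probability at least $1-|\mathcal A|e^{-\kappa}=1-\delta/4$, the double sum is at least
$$nK_a-n\epsilon/2-C_\ell^2|v|^2\kappa/\epsilon$$
for all $n$ and $a$. The first two terms of (5) then ensure that
$$\log p_{i,n}(a)\le-n(K_a-3\epsilon/4)+Cu_n\omega(t_n).\tag{24}$$
This proves (b) when $d=0$.

For $d\ge1$, let $c'>0$ be any prescribed constant. Taking the constant in (5) large enough ensures
$$u_n\le2n,\qquad\omega(t_n)\le c'\epsilon,\qquad d\log(4/\epsilon)\le c'n\epsilon.$$
Consider a component $\mathsf N(m,S^{-1})$ of $b_i^{(n)}$, again with $w_a^*=0$. For small $c'$, part (a) gives $S\succeq(1-\epsilon/4)nD$. Since $|w|_D^2\le(1+\epsilon/2)|w-m|_D^2+(1+2/\epsilon)|m|_D^2$, we have
$$n(1-\epsilon)|w|_D^2\le(1-\epsilon/4)|w-m|_S^2+Cn\omega(t_n)^2/\epsilon.$$
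The exponential Markov inequality now bounds the component's mass on $\{|w|_D\ge r\}$ by
$$(4/\epsilon)^{d/2}\exp\big(-n(1-\epsilon)r^2/2+Cn\omega(t_n)^2/\epsilon\big).$$
Multiply this by the bound on $p_{i,n}(a)$ from (24). For small $c'$, the error terms in the exponent total at most $n\epsilon/4$, which proves (b).

Since $\delta$ is arbitrary, (23) and the strong law give $n^{-1}\log(p_{i,n}(a^*)/p_{i,n}(a))\to K_a$ almost surely. The weights sum to one and $\min_aK_a=0$, so $-n^{-1}\log p_{i,n}(a)\to K_a$. Together with (a), this gives (6). ∎

### A.6 Proof of Theorem 2

Fix $\delta$, and let $\Omega$ be the intersection of the five events above. Constants may now depend on the whole problem and on $\delta$, but not on time indices. On $\Omega$,
$$|m_k|+\|u_k\Sigma_{k-1}-D^{-1}\|\le Ck^{-\rho},$$
so (22) holds with $\gamma=\rho$.

Let $\mathbf e$ be a unit eigenvector of $B$ with eigenvalue $\rho$. Put $\Pi_k=\prod_{l=1}^k(1-\rho/u_l)$, so that $k^\rho\Pi_k$ has a positive limit. By (22), the increments of $\mathbf e^\top x_k/\Pi_k$ are $O(k^{-1-\rho}+k^{\rho-1}\nu(k))$, which is summable. Since $k^\rho\mathcal M_k/u_k\to0$, the limit
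$$Z=\lim_k\mathbf e^\top D^{1/2}m_k/\Pi_k$$
exists on $\Omega$. We will show that $\mathbb P(\Omega\cap\{Z=0\})=0$.

**Step 1: A noise-free continuation.** Fix a large $n$. Starting from $(\hat m_n,\hat S_n)=(m_n,S_n)$, define for $k>n$
$$\hat m_k=\hat m_{k-1}-\hat S_{k-1}^{-1}\nabla R(\hat m_{k-1}),\qquad\hat S_k=\hat S_{k-1}+\mathcal B\big(\nabla^2R(\hat m_{k-1})\big).$$
This entire sequence is $\mathcal F_n$-measurable.

Choose $\beta$ with $\max\{\rho,1/2-\rho\}<\beta<1/2$, and put
$$\psi_k=D^{1/2}(m_k-\hat m_k),\qquad\sigma_k=n^{-\beta}(n/k)^\rho.$$
Note that $k^{-\beta}\le\sigma_k\le k^{-\rho}$ for $k\ge n$. We claim that, if $n$ exceeds a deterministic constant, then $|\psi_k|\le\sigma_k$ on $\Omega$ for all $k\ge n$.

The claim holds at $k=n$. Suppose it holds for $n\le l<k$. For these $l$ we have $|\hat m_l|\le Cl^{-\rho}$. Using (20) at times $n$ and $l$,
$$\|S_l-\hat S_l\|\le Cl\nu(l)+C\sum_{n\le l'<l}\sigma_{l'}\le Cl\sigma_l.$$
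For large $n$, this implies $\hat S_l\succeq clI$ and $\|\Sigma_l-\hat S_l^{-1}\|\le C\sigma_l/l$. Furthermore,
$$\nabla R(m_l)-\nabla R(\hat m_l)=J(m_l-\hat m_l)+O(l^{-\rho}\sigma_l),\qquad|\nabla R(\hat m_l)|\le Cl^{-\rho}.$$
Subtract the recursion for $\hat m$ from (15), and use $|\Sigma_{l-1}r_l|\le Cl^{-2}\le Cl^{-1-\rho}\sigma_l$. For $n<l\le k$, we obtain
$$\psi_l=(I-B/u_l)\psi_{l-1}-\zeta_l/u_l+O(l^{-1-\rho}\sigma_l).\tag{25}$$

As in (22), the sequence $\psi_l+\mathcal M_l/u_l$ satisfies this recursion with the noise term replaced by $O(\nu(l)/l)$. Its initial value is $O(\nu(n))$. Iterating gives
$$|\psi_k|\le C\nu(k)+Ck^{-\rho}\Big(n^\rho\nu(n)+\sum_{l>n}\big(l^{\rho-1}\nu(l)+\sigma_l/l\big)\Big)\le C\Big(\frac nk\Big)^\rho\big(\nu(n)+n^{-\beta-\rho}\big).$$
For large $n$, this is at most $\sigma_k$, which proves the claim.

**Step 2: The limit is nonzero.** Let $\hat Z_n=\limsup_k\mathbf e^\top D^{1/2}\hat m_k/\Pi_k$, set to zero if infinite. It is $\mathcal F_n$-measurable. Project (25) onto $\mathbf e$, divide by $\Pi_l$ and sum. On $\Omega$,
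$$Z=\hat Z_n-\sum_{l>n}\frac{\mathbf e^\top\zeta_l}{u_l\Pi_l}+O(n^{-\beta}).\tag{26}$$
The martingale series converges almost surely because $\sum_ll^{2\rho-2}<\infty$.

The variables $\chi_l=\mathbf e^\top D^{-1/2}\nabla f_l(0)$ are i.i.d., bounded and centered, with positive variance. The martingale difference $\mathbf e^\top\zeta_l-\chi_l$ is bounded by $Cl^{-\rho}$ on the event
$$\{\iota_l=1,\ |m_{l-1}|+\|u_l\Sigma_{l-1}-D^{-1}\|\le Cl^{-\rho}\},$$
which is $\mathcal F_{l-1}$-measurable and contains $\Omega$. Insert the indicators of these events and compute the variance. It follows that, on $\Omega$, replacing $\mathbf e^\top\zeta_l$ by $\chi_l$ in (26) changes the series by $O_{\mathbb P}(n^{-1/2})$.

Define
$$\Xi_n=n^{1/2-\rho}\sum_{l>n}\frac{\chi_l}{u_l\Pi_l}.$$
Since $\beta>1/2-\rho$, equation (26) shows that $\Xi_n-n^{1/2-\rho}\hat Z_n\to0$ in probability on $\Omega\cap\{Z=0\}$.

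On the other hand, $\Xi_n$ is independent of $\mathcal F_n$. By Lindeberg's theorem, its distribution function converges uniformly to that of a nondegenerate Gaussian. Therefore, for every $\varepsilon>0$,
$$\mathbb P(\Omega\cap\{Z=0\})\le\limsup_n\mathbb P\big(|\Xi_n-n^{1/2-\rho}\hat Z_n|\le\varepsilon\big)\le C\varepsilon.$$
So $Z\ne0$ almost surely on $\Omega$. By (19), $|m_{i,n}-m_n|=O(1/n)$. Letting $\delta\downarrow0$ proves the first assertion.

**Step 3: Failure of (4).** Write $m=m_{i,n}$. Almost surely, there are $c_2,C_2>0$ such that, for all large $n$,
$$|m|_D\ge c_2n^{-\rho},\qquad S_{i,n}\preceq n(1+C_2n^{-\rho})D.$$
Take $r=c_2/C_2$. The $|\cdot|_D$-ball of radius $1/n$ centered at $(r+1/n)m/|m|_D$ lies in $\{|w|_D\ge r\}$. For large $n$, its points satisfy $|w-m|_D\le r-c_2n^{-\rho}+2/n$. Integrating the Gaussian density over this ball gives
$$-\frac1n\log b_i^{(n)}(|w|_D\ge r)\le\frac{1+C_2n^{-\rho}}2\Big(r-c_2n^{-\rho}+\frac2n\Big)^2+O\Big(\frac{\log n}n\Big)\le\frac{r^2}2-\frac{c_2r}4n^{-\rho}$$
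for all large $n$. This contradicts (4) whenever $c_2rn^{-\rho}/4>\epsilon(1+r^2/2)$, which proves the second assertion. ∎

### A.7 Proof of Corollary 1

The modified rule satisfies (3) and (10) with $H_{i,n}=\mu\mathcal B(A_{i,n})$. The Gaussian that defines $g_{i,n}$ and $A_{i,n}$ has mean $m_{i,n}$ and covariance at most $S_{i,n}^{-1}$. These are the only properties of that Gaussian used in Lemmas 2–4 and in Steps 1–3 of Section A.5.

Those arguments therefore apply with two changes. First, $\operatorname{tr}(\Sigma A_{i,n}\Sigma)=\mu^{-1}\operatorname{tr}(\Sigma H_{i,n}\Sigma)$, which affects only constants. Second, $\mathcal B$ becomes $\mu\mathcal B$ in the precision updates, including (20). Thus $D$ becomes $\mu D$ and $B$ becomes $B/\mu$, whose smallest eigenvalue is $\rho/\mu$. ∎
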